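\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ei}{\textnormal{EI-CF}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{maintheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of the Consistency of\\ Expected Improvement for Composite Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the expected improvement for composite functions (\ei), a sampling rule for maximizing $f(x)=g(h(x))$ when $g$ is known and $h$ is modeled by a multi-output Gaussian process. Astudillo and Frazier showed that this rule is asymptotically consistent for every $h$ in the reproducing kernel Hilbert space of the model, provided that the kernel has a generalized no-empty-ball property. We give a short, self-contained proof that does not need this property. The Gram--Schmidt process shows that the true value $h(x)$ is the posterior sample produced by a seed of uniformly bounded norm. Consistency follows by passing to the limit in the inequality that defines the sampling rule and evaluating the integrand at the limiting seed. The result holds for every continuous kernel, including the squared exponential.
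\end{abstract}

\section{Introduction}
We consider the problem of maximizing $f(x)=g(h(x))$ over a compact set, where the vector-valued function $h$ can be learned only through costly exact evaluations and the outer function $g$ is known. \citet{af19} proposed to place a multi-output Gaussian process (GP) prior on $h$ and to sample where the resulting expected improvement in $f$, called \ei, is largest. Their main theorem states that the best value found converges to the maximum of $f$.

Their proof shows that the posterior at an unexplored point stays uncertain in every direction, so that the point remains worth sampling. For this they assume the generalized no-empty-ball (GNEB) property, which excludes the squared exponential kernels used in their experiments.

In this paper, we give a shorter proof based on a different observation: the posterior never rules out the true value, even in the limit. Intuitively, this is all that consistency requires. If the limiting posterior at $x$ offers no expected improvement, then no value in its support is an improvement, and $h(x)$ is one of these values. It is irrelevant whether $x$ has been explored or whether the limiting covariance is singular.

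The proof consists of one linear-algebra lemma and one passage to the limit. It establishes the theorem of \citet{af19} with the GNEB assumption removed and no assumption added.

\section{Related Work}
\subsection{Literature on the Classical Expected Improvement}
Expected improvement goes back to \citet{mockus} and was popularized by \citet{jones}. \citet{vb10a} proved its consistency for objectives in the reproducing kernel Hilbert space (RKHS) of a kernel with the no-empty-ball property. We borrow their observation that the maximal expected improvement tends to zero along a convergent subsequence of evaluated points. The squared exponential kernel lacks the no-empty-ball property \citep[Proposition~1]{vb10b}, and with this kernel the method can fail on smooth objectives \citep{yarotsky}.

Our argument is closest in spirit to two single-output results that avoid this property. \citet[Lemma~8]{bull} uses the fact that the standardized prediction error is at most the RKHS norm to bound the expected improvement below by a multiple of the true improvement; see \citet{wang} for a constrained version. Our bounded seed is the vector form of that standardized error. Bull's inequality, however, rests on a closed-form expression that \ei\ does not have. \citet{bbg} prove almost sure consistency under the prior by showing, with supermartingale methods, that the limiting posterior offers no expected gain. We also reason about a limiting posterior, but for a fixed function and at a single point.

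\subsection{Literature on Composite Functions and Kernel Interpolation}
\citet{af21} extend \ei\ to networks of functions and prove consistency without requiring dense sampling. Their theorem holds almost surely under the prior, and so gives no guarantee for a given function in the RKHS. For such functions, the only earlier consistency proof for \ei\ that we know of is that of \citet[Appendices~E and~F]{af19}.

The ingredients of our lemma are classical. They are the correspondence between Gram--Schmidt orthogonalization and Cholesky factorization, and the error bound for minimum-norm interpolation \citep{gw,ws}. We prove what we need of both. Our contribution is the way they are used to obtain consistency.

\section{Problem Description and Standard Approach}
\label{sec:problem}
Let $\X\subset\R^d$ be compact, let $h:\X\to\R^m$ and $g:\R^m\to\R$ be continuous, and put $f=g\circ h$. The model for $h$ is a centered GP with covariance function $K:\X\times\X\to\R^{m\times m}$. After evaluations at $x_1,\ldots,x_n$, the posterior on $h(x)$ is normal with mean and covariance
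\begin{equation}\label{eq:posterior}
\mu_n(x)=B_n(x)G_n^\dagger Y_n,\qquad K_n(x)=K(x,x)-B_n(x)G_n^\dagger B_n(x)^\top .
\end{equation}
Here $Y_n$ stacks $h(x_1),\ldots,h(x_n)$, the block matrices are $G_n=(K(x_i,x_{i'}))_{i,i'\le n}$ and $B_n(x)=(K(x,x_1),\ldots,K(x,x_n))$, and $\dagger$ denotes the pseudoinverse.

Let $C_n(x)$ be the lower Cholesky factor of $K_n(x)$; in the singular case, a zero diagonal entry is given a zero column. With $f_n^*=\max_{i\le n}f(x_i)$ and $Z$ standard normal in $\R^m$, the acquisition function is
\begin{equation}\label{eq:ei}
\ei_n(x)=\E\left[\{g(\mu_n(x)+C_n(x)Z)-f_n^*\}^+\right],
\end{equation}
where the expectation is over $Z$ only.

The standard approach to consistency, followed by \citet{af19}, has two parts. The first proves that $\liminf_n\max_x\ei_n(x)=0$, using a lemma on the convergence of posterior means and covariances. The second supposes that consistency fails, so that the evaluated points are not dense. It picks an unexplored point and invokes GNEB to obtain a nonsingular limiting covariance there. A set on which $g$ is nearly optimal then has positive limiting probability, and Fatou's lemma yields a lower bound that is played against the first part. Four auxiliary lemmas on multi-output GPs support these steps.

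\section{Our Approach}
We first rewrite \ei\ in terms of the true value of $h$ (Section~\ref{sec:center}) and then derive consistency from this expression (Section~\ref{sec:theory}).

\subsection{Centering the Posterior at the True Value}
\label{sec:center}
Formula \eqref{eq:ei} turns a seed $Z$ into a posterior sample $\mu_n(x)+C_n(x)Z$. Lemma~\ref{lem:seed} shows that, when $h$ belongs to the RKHS $\HH$ of $K$, the true value is such a sample:
\[
h(x)=\mu_n(x)+C_n(x)z_n(x),\qquad \|z_n(x)\|_2\le\|h\|_\HH .
\]
We can therefore eliminate the posterior mean and write
\begin{equation}\label{eq:centered}
\ei_n(x)=\E\left[\{g(h(x)+C_n(x)(Z-z_n(x)))-f_n^*\}^+\right].
\end{equation}
At $Z=z_n(x)$, the integrand is the true improvement $\{f(x)-f_n^*\}^+$.

The standard approach uses only the weaker bound $\|h(x)-\mu_n(x)\|_2\le\|K_n(x)\|_2^{1/2}\|h\|_\HH$, which discards the direction of the error. For example, if $K_n(x)\to\mathrm{diag}(1,0)$, this bound allows an error to persist in the second coordinate, about which the model has become certain. GNEB excludes such limits by assumption. The bounded seed shows that they are harmless.

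\subsection{Theoretical Analysis}
\label{sec:theory}
Our main result is the following.

\begin{maintheorem}\label{thm:main}
Let $K$ be any continuous covariance function and let $h\in\HH$. If $x_{n+1}$ maximizes $\ei_n$ for all sufficiently large $n$, then, under the conditions on $g$ imposed by \citet{af19}, $f_n^*\to\max_{x\in\X}f(x)$.
\end{maintheorem}

Appendix~\ref{app:consistency} contains the formal statement and the complete proof. The idea is to fix $x$ and pass to the limit along a subsequence in
\[
\ei_n(x)\le\ei_n(x_{n+1}).
\]
The right side tends to zero because $x_{n+1}$ approaches points that have already been evaluated. The limiting integrand on the left must then vanish everywhere. Its value at the limiting seed gives $f(x)\le\lim_n f_n^*$.

This replaces the entire second part of the standard approach. Formula \eqref{eq:centered} also shortens the first part, since no convergence result for the posterior mean is needed.

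\section{Conclusion and Future Work}
We have shown that the consistency of \ei\ follows from compactness and from the fact that the true value is a posterior sample with a bounded seed. The proof needs no lower bound on the posterior covariance. Appendix~\ref{app:paths} shows that it also applies when $h$ is drawn from the prior.

Like the original theorem, ours assumes fixed hyperparameters and a continuous outer function. Natural next steps are to allow estimated hyperparameters, which require care even for a single output \citep{bull}, and the discontinuous outer functions that encode constraints.

\begin{thebibliography}{99}
\bibitem[Astudillo and Frazier(2019)]{af19}
R.~Astudillo and P.~I. Frazier. Bayesian optimization of composite functions. In \emph{International Conference on Machine Learning}, PMLR 97:354--363, 2019. arXiv:1906.01537.

\bibitem[Astudillo and Frazier(2021)]{af21}
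R.~Astudillo and P.~I. Frazier. Bayesian optimization of function networks. In \emph{Advances in Neural Information Processing Systems} 34, 2021.

\bibitem[Bect et~al.(2019)]{bbg}
J.~Bect, F.~Bachoc, and D.~Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. \emph{Bernoulli}, 25(4A):2883--2919, 2019.

\bibitem[Bull(2011)]{bull}
A.~D. Bull. Convergence rates of efficient global optimization algorithms. \emph{Journal of Machine Learning Research}, 12:2879--2904, 2011.

\bibitem[Golomb and Weinberger(1959)]{gw}
M.~Golomb and H.~F. Weinberger. Optimal approximation and error bounds. In \emph{On Numerical Approximation}, pages 117--190. University of Wisconsin Press, 1959.

\bibitem[Jones et~al.(1998)]{jones}
D.~R. Jones, M.~Schonlau, and W.~J. Welch. Efficient global optimization of expensive black-box functions. \emph{Journal of Global Optimization}, 13:455--492, 1998.

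\bibitem[Micchelli and Pontil(2005)]{mp}
C.~A. Micchelli and M.~Pontil. On learning vector-valued functions. \emph{Neural Computation}, 17:177--204, 2005.

\bibitem[Mo\v{c}kus(1975)]{mockus}
J.~Mo\v{c}kus. On Bayesian methods for seeking the extremum. In \emph{Optimization Techniques IFIP Technical Conference}, pages 400--404. Springer, 1975.

\bibitem[Vazquez and Bect(2010a)]{vb10a}
E.~Vazquez and J.~Bect. Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. \emph{Journal of Statistical Planning and Inference}, 140:3088--3095, 2010a.

\bibitem[Vazquez and Bect(2010b)]{vb10b}
E.~Vazquez and J.~Bect. Pointwise consistency of the kriging predictor with known mean and covariance functions. In \emph{mODa 9: Advances in Model-Oriented Design and Analysis}, 2010b. arXiv:0912.1479.

\bibitem[Wang et~al.(2025)]{wang}
H.~Wang, J.~Wang, Z.~Dai, N.-Y. Chiang, S.~H. Ng, and C.~G. Petra. Convergence rates of constrained expected improvement. arXiv:2505.11323, 2025.

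\bibitem[Wu and Schaback(1993)]{ws}
Z.~Wu and R.~Schaback. Local error estimates for radial basis function interpolation of scattered data. \emph{IMA Journal of Numerical Analysis}, 13:13--27, 1993.

\bibitem[Yarotsky(2013)]{yarotsky}
D.~Yarotsky. Examples of inconsistency in optimization by expected improvement. \emph{Journal of Global Optimization}, 56:1773--1790, 2013.
\end{thebibliography}

\appendix
\section{Asymptotic Consistency of EI-CF}
\label{app:consistency}
\subsection{Basic Definitions and Assumptions}
We use the notation of Section~\ref{sec:problem} and the standing assumptions of \citet{af19}, without GNEB.
\begin{enumerate}
\item The domain $\X\subset\R^d$ is compact.
\item The prior is centered.
\item The kernel $K$ is continuous and positive semidefinite.
\item The outer function $g$ is continuous.
\item $\E[\sup_k|g(a_k+A_kZ)|]<\infty$ whenever $\{a_k\}\subset\R^m$ and $\{A_k\}\subset\R^{m\times m}$ are bounded sequences.
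\end{enumerate}

Let $\phi_j(x)$ denote the $j$th column of the function $K(\cdot,x)$. By definition, the RKHS $\HH$ is the Hilbert space of functions $\X\to\R^m$ that contains every $\phi_j(x)$ and satisfies $\langle h,\phi_j(x)\rangle=h_j(x)$ for all $h\in\HH$ \citep{mp}. Define $\rho\ge0$ by
\[
\rho(x,x')^2=\sum_{j=1}^m\|\phi_j(x)-\phi_j(x')\|_\HH^2=\tr\left[K(x,x)-2K(x,x')+K(x',x')\right].
\]
The function $\rho$ is continuous, hence bounded, and $\rho(x,x)=0$. Every $h\in\HH$ is continuous, because $\|h(x)-h(x')\|_2\le\|h\|_\HH\,\rho(x,x')$. Thus $f$ is continuous and has a maximum, $M$.

\subsection{A Preliminary Result}
Below, $\|\cdot\|_F$ is the Frobenius norm.

\begin{lemma}\label{lem:seed}
For any $h\in\HH$ and $x_1,\ldots,x_n,x\in\X$,
\begin{enumerate}
\item[(a)] $h(x)=\mu_n(x)+C_n(x)z_n(x)$ for some $z_n(x)\in\R^m$ with $\|z_n(x)\|_2\le\|h\|_\HH$;
\item[(b)] $\|C_n(x)\|_F\le\rho(x,x_i)$ for every $i\le n$.
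\end{enumerate}
\end{lemma}

\begin{proof}
Define $T:\R^{nm}\to\HH$ by $Tc=\sum_{i,j}c_{ij}\phi_j(x_i)$. Then $T^*T=G_n$, $T^*h=Y_n$, and $T^*\phi_j(x)$ is the $j$th column of $B_n(x)^\top$. The orthogonal projection onto the range of $T$ is $P=TG_n^\dagger T^*$. In terms of the residuals $r_j=\phi_j(x)-P\phi_j(x)$, formulas \eqref{eq:posterior} therefore read
\[
(h(x)-\mu_n(x))_j=\langle h,r_j\rangle,\qquad K_n(x)_{j\ell}=\langle r_j,r_\ell\rangle .
\]

Apply Gram--Schmidt to $r_1,\ldots,r_m$ to obtain $u_1,\ldots,u_m$, setting $u_\ell=0$ when $r_\ell$ lies in the span of its predecessors. Then $r_j=\sum_\ell C_{j\ell}u_\ell$, where the matrix $C_{j\ell}=\langle r_j,u_\ell\rangle$ is lower triangular with nonnegative diagonal. Taking inner products with the residuals gives $K_n(x)=CC^\top$, so $C$ is the Cholesky factor $C_n(x)$. Taking inner products with $h$ gives $h(x)-\mu_n(x)=Cz$, where $z_\ell=\langle h,u_\ell\rangle$. By Bessel's inequality, $\|z\|_2\le\|h\|_\HH$. This proves (a).

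Since $\phi_j(x_i)$ lies in the range of $P$, we have $\|r_j\|_\HH\le\|\phi_j(x)-\phi_j(x_i)\|_\HH$. Hence $\|C\|_F^2=\sum_j\|r_j\|_\HH^2\le\rho(x,x_i)^2$, which is (b).
\end{proof}

\subsection{Proof of the Main Result}

\begin{theorem}[Formal statement of Theorem~\ref{thm:main}]\label{thm:formal}
Let assumptions 1--5 hold and fix $h\in\HH$. If a sequence $\{x_n\}$ in $\X$ satisfies $x_{n+1}\in\argmax_{x\in\X}\ei_n(x)$ for all sufficiently large $n$, then $f_n^*\to M$.
\end{theorem}

\begin{proof}
The values $f_n^*$ increase to a limit $f_\infty^*\le M$. We fix $x\in\X$ and show that $f(x)\le f_\infty^*$.

By Lemma~\ref{lem:seed}, $C_n(\cdot)$ and $z_n(\cdot)$ are bounded on $\X$, uniformly in $n$. As $\X$ is compact, there are indices $n_1<n_2<\cdots$ along which
\[
x_{n+1}\to\tilde x,\qquad C_n(x)\to C,\qquad z_n(x)\to z .
\]
For $k\ge2$, the point $x_{n_{k-1}+1}$ has been evaluated by time $n_k$, so Lemma~\ref{lem:seed}(b) gives
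\[
\|C_{n_k}(x_{n_k+1})\|_F\le\rho(x_{n_k+1},x_{n_{k-1}+1})\to\rho(\tilde x,\tilde x)=0 .
\]

Now write both sides of $\ei_{n_k}(x)\le\ei_{n_k}(x_{n_k+1})$ in the form \eqref{eq:centered}, which Lemma~\ref{lem:seed}(a) permits, and let $k\to\infty$. The integrands converge pointwise because $g$ and $h$ are continuous, and assumption 5 provides an integrable bound. By dominated convergence,
\[
\E\left[\{g(h(x)+C(Z-z))-f_\infty^*\}^+\right]\le\{f(\tilde x)-f_\infty^*\}^+=0,
\]
where the equality holds because $f(\tilde x)=\lim_k f(x_{n_k+1})\le f_\infty^*$.

The integrand on the left is a continuous nonnegative function of $Z$, and $Z$ has a positive density on $\R^m$. The integrand therefore vanishes everywhere. Evaluating it at $Z=z$ gives $f(x)\le f_\infty^*$.
\end{proof}

We close with two remarks.
\begin{itemize}
\item The theorem allows any finite initial design and any tie-breaking rule. The proof is also unchanged if $x_{n+1}$ maximizes $\ei_n$ only up to an additive error that tends to zero.
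\item The matrix $C$ may have any rank. This is why no assumption like GNEB is needed.
\end{itemize}

\section{Consistency for Sample Paths of the Prior}
\label{app:paths}
This section is not needed for Theorem~\ref{thm:main}. It shows that the same proof gives an almost sure statement of the kind obtained by \citet{bbg} and \citet{af21}.

Let $h$ now be a centered GP with covariance function $K$ and continuous sample paths. Let $\F_n$ be the $\sigma$-algebra generated by the first $n$ evaluations. Suppose that $x_1$ is deterministic and that each $x_{n+1}$ is $\F_n$-measurable. We use the standard fact that, for any $\F_n$-measurable point $y\in\X$, the conditional law of $h(y)$ given $\F_n$ is normal with mean $\mu_n(y)$ and covariance $K_n(y)$. See \citet[Section~2.3]{bbg}, applied to the scalar process $(x,j)\mapsto h_j(x)$.

\begin{proposition}
In this setting, if assumptions 1--5 hold and $x_{n+1}$ maximizes $\ei_n$ for all sufficiently large $n$, then $f_n^*\to\max_{x\in\X}f(x)$ almost surely.
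\end{proposition}

\begin{proof}
Fix $x\in\X$. For $y=x$ and $y=x_{n+1}$, put $z_n(y)=C_n(y)^\dagger(h(y)-\mu_n(y))$. Given $\F_n$, the error $h(y)-\mu_n(y)$ has the law of $C_n(y)Z$. Hence $h(y)=\mu_n(y)+C_n(y)z_n(y)$ almost surely. Moreover, $\E\|z_n(y)\|_2^2\le m$, because $C_n(y)^\dagger C_n(y)$ is an orthogonal projection. By Fatou's lemma,
\[
\liminf_{n\to\infty}\left(\|z_n(x)\|_2^2+\|z_n(x_{n+1})\|_2^2\right)<\infty\quad\text{almost surely}.
\]
For almost every path, both seeds are thus bounded along a common subsequence. Lemma~\ref{lem:seed}(b) still holds, since it involves only the kernel and the evaluated points. Choosing the indices $n_k$ within this subsequence, the proof of Theorem~\ref{thm:formal} gives $f(x)\le f_\infty^*$ almost surely. Applying this to every $x$ in a countable dense subset of $\X$ and using the continuity of $f$ completes the proof.
\end{proof}

\end{document}
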